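# Fluctuation Spectrum of Stochastic Gradient Flow and its Freezing above the Interpolation Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** The noise of stochastic gradient descent on $n$ samples has rank less than $n$, however many parameters are trained. This has suggested that the fluctuations around gradient flow occupy only $n$ directions, and that they vanish once the data are interpolated. We prove that both properties fail macroscopically for nonlinear networks. For a first layer of width $m$ trained on Gaussian inputs of dimension $d\propto n$, the fluctuations fill all but an arbitrarily small fraction of the $m\min(n,d)$ accessible directions, with bounds independent of the size. The eigenvalues of their covariance form bands of $n$, of exact orders $t,t^3,t^5,\dots$ in the training time. When the flow converges exponentially to an interpolant, at most $n$ directions are lost and the others freeze. The lower bounds extend to discrete SGD with learning rate $\gamma'/d$, for small fixed $\gamma'$. For a class of residual networks trained to convergence, the frozen fluctuations contribute at least a constant times $\gamma'$ to the test risk.

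## 1 Introduction

At small learning rate $\gamma$, stochastic gradient descent (SGD) follows gradient flow (GF) up to random fluctuations. Veiga, Remizova and Macris [1] studied them through a stochastic gradient flow and obtained a general expression $\gamma\mathcal C(t)$ for their covariance. For a linear model with $\alpha$ parameters per sample, they found that the long-time contribution to the test risk carries a factor $\max(1-\alpha,0)$.

They also proposed a picture for general overparametrized models. Because the noise has low rank, the fluctuations should be carried by a subspace of dimension $n$. Because it vanishes at zero loss, they should disappear at long times, although the authors caution that this must be checked model by model. Their conclusion singles out multi-index models as a next case and asks which general properties can be extracted from $\mathcal C(t)$.

We determine the order of magnitude of the whole bulk spectrum of $\mathcal C(t)$ for smooth multi-index networks, in the proportional limit. Our **main contributions** are the following.

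**C1.** The eigenvalue of index $\lceil sn\rceil$ is of order $t^{2\lfloor s\rfloor+1}$, uniformly in the size, until the accessible space is exhausted (Theorem 1). The $n$ directions predicted in [1] are only the first of several bands.

**C2.** If GF converges exponentially to an interpolant, the fluctuations survive for all times in essentially $m\min(n,d)-n$ directions (Theorem 2). This is the dimension of the accessible set of interpolants.

**C3.** The same spreading holds for discrete SGD in the scaling $\gamma=\gamma'/d$ of [1]. For weakly nonlinear residual networks it persists at convergence and leaves a variance term in the test risk that does not vanish with the size (Theorem 3).

**Relation to previous work –** Proportional limits of multi-pass SGD and its diffusion models are known for least squares [2] and for multi-index models [3–5]. They describe low-dimensional observables, such as risks and overlaps, rather than the distribution of the fluctuations over directions. Mignacco and Urbani [6] used mean-field equations, non-rigorously, to measure the distance between two runs of a linear classifier. Pesme, Pillaud-Vivien and Flammarion [7] proved that noise changes the interpolant selected by a diagonal linear network. In their model the process stays on a manifold of dimension $n+1$.

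That degenerate noise can spread is classical [8, 9], and we use the derivative test of linear control theory [10]. The difficulty caused by the low rank of SGD noise is discussed in [11]. Lie brackets of gradient fields have been used to classify conservation laws and invariant manifolds of training [12–14]. A bracket condition, however, says only that a determinant is nonzero at fixed size. It leaves open whether all the additional eigenvalues tend to zero as the size grows. We know of no earlier bound that excludes this.

Our proof replaces the determinant by a rank in free probability. The principle that free variables maximize rank is due to Mai, Speicher and Yin [15] and to Arizmendi, Cébron, Speicher and Yin [16]. We prove the variant we need by their commutator method. The freeness of a Gaussian matrix from the vectors computed with it is the free independence principle of Yang [17], whose master theorem we also use.

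**Outline –** Section 2 defines the model. Section 3 derives the spectrum from two propositions. Section 4 treats long times, discrete SGD and the test risk. The remaining proofs are in the appendices.

## 2 Stochastic modeling of SGD for multi-index networks

Fix integers $m,m_*\ge1$. The inputs $x_1,\dots,x_n\sim\mathcal N(0,I_d)$ are the rows of $X$. The labels are $y_i=f_*(W_*x_i,\epsilon_i)$, where $f_*$ is bounded and measurable and $\epsilon_i\sim\mathcal N(0,1)$. The teacher $W_*\in\mathbb R^{m_*\times d}$ and the initialization $W_0\in\mathbb R^{m\times d}$ have $\mathcal N(0,1/d)$ entries. All these Gaussian variables are independent. We let
$$
n,d\to\infty,\qquad d/n\to\psi\in(0,\infty),\qquad \alpha=m\psi,\qquad \rho=\min(\alpha,m).
$$
Thus $\alpha$ is the number of parameters per sample.

The training loss is $L(W)=\frac1n\sum_i\ell(Wx_i,y_i)$ with $\ell\ge0$. The main example is $\ell(u,y)=\frac12(g(u)-y)^2$, where $g$ contains the activation and any fixed upper layers. Derivatives of $\ell$ are taken in $u$. We assume throughout:

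**(H1)** $\ell(\cdot,y)$ is smooth. The quantities $\ell(0,y)$, $\nabla\ell(0,y)$ and each derivative of order at least two are bounded, uniformly over $u$ and the possible labels.

**(H2)** $\det\nabla^2\ell(u,y)\neq0$ for Lebesgue-almost every $u$, and almost every $y$ under the limiting label law.

Both hold for the square loss with $g(u)=\sum_ja_j\tanh u_j$, $m\ge2$ and all $a_j\ne0$. Indeed, the Hessian $\nabla g\nabla g^\top+(g-y)\operatorname{diag}(a_j\tanh''u_j)$ is analytic. It is invertible when $u_1=0$, the other coordinates are nonzero and $g(u)\ne y$.

A deeper tanh network with zero biases tends to one of this form when its second-layer weights are multiplied by $\eta\to0$ and its output weights by $1/\eta$. By analyticity and Fubini's theorem, the assumptions therefore hold at every depth for almost all upper weights. For linear $g$ and $m\ge2$, (H2) fails.

SGD is the recursion
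$$
W_{\nu+1}=W_\nu-\gamma\,\nabla\ell(W_\nu x_{i_\nu},y_{i_\nu})\,x_{i_\nu}^\top ,
$$
with independent uniform indices $i_\nu$. GF is the solution of $\dot W(t)=-\nabla L(W(t))$ started at $W_0$. Let $H(t)=\nabla^2L(W(t))$, and let $\Sigma(t)$ be the covariance of the sampled gradient at $W(t)$. The covariance of [1] is
$$
\mathcal C(t)=\int_0^tU(t,\tau)\,\Sigma(\tau)\,U(t,\tau)^\top d\tau,\qquad \partial_tU(t,\tau)=-H(t)U(t,\tau),\quad U(\tau,\tau)=I. \tag{1}
$$
Its eigenvalues are denoted $\lambda_1(t)\ge\lambda_2(t)\ge\cdots$.

The rank of $\Sigma(\tau)$ is less than $n$. The range of $\mathcal C(t)$ lies in the *accessible space* of matrices whose rows belong to the span of the inputs. This space has dimension $m\min(n,d)=\rho n+o(n)$.

We write $|\cdot|$ for Euclidean and Frobenius norms and $\|\cdot\|$ for the operator norm. "With high probability" (w.h.p.) means with probability tending to one over the data and initialization. Constants $c,C>0$ never depend on $n$. We work on the high-probability event
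$$
\|X\|^2\le\Lambda n,\qquad |W_0|^2\le2m,\qquad\text{where }\Lambda=2(1+\sqrt\psi)^2. \tag{2}
$$
On it, $L(W_0)\le C$ and $\|\nabla^2L\|\le C$ everywhere. Since $\ell\ge0$ has a bounded Hessian, $|\nabla\ell|^2\le C\ell$. Hence $|\nabla L|^2\le CL$ and $\operatorname{Tr}\Sigma(t)\le Cn$.

## 3 General spectrum of the fluctuations

**Theorem 1.** *Fix $T<\infty$ and a non-integer $s\in(0,\rho)$. There are $c,C>0$ such that, w.h.p.,*
$$
c\,t^{2\lfloor s\rfloor+1}\ \le\ \lambda_{\lceil sn\rceil}(t)\ \le\ C\,t^{2\lfloor s\rfloor+1}\qquad\text{for all }t\in(0,T].
$$

The range of $s$ is optimal, since the eigenvalues beyond $m\min(n,d)$ are zero. There are exactly $\lceil\rho\rceil$ bands. For $m\ge2$, the second band appears precisely when $\alpha$ crosses $1$.

### 3.1 A solvable example

Consider Kolmogorov's chain $dz_0=dB$ and $dz_j=z_{j-1}\,dt$ for $1\le j<m$. Its noise has rank one, and
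$$
\mathbb E[z_j(t)z_k(t)]=\frac{t^{j+k+1}}{j!\,k!\,(j+k+1)} .
$$
For $t\le1$ the eigenvalues of this matrix have orders $t,t^3,\dots,t^{2m-1}$. Theorem 1 says that the spectrum for a network has the same orders as that of $n$ independent chains, cut off when the accessible space is full.

### 3.2 From a rank condition to the spectrum

Along GF, set $u_i=W(t)x_i$, $b_i=\nabla\ell(u_i,y_i)$ and $A_i=\nabla^2\ell(u_i,y_i)$. For $P\in\mathbb R^{m\times d}$ and $q\in(\mathbb R^m)^n$, define
$$
\mathsf XP=n^{-1/2}(Px_i)_i,\qquad \mathsf Aq=(A_iq_i)_i,\qquad \mathsf Bq=(b_i\cdot q_i)_i .
$$
Then $H=\mathsf X^\top\mathsf A\mathsf X$ and $\Sigma=\mathsf X^\top\mathsf B^\top\mathsf B\mathsf X-\nabla L\nabla L^\top$. Let $\dot V=HV$ with $V(0)=I$, and put
$$
\mathsf O(\tau)=\mathsf B(\tau)\,\mathsf X\,V(\tau),\qquad \mathsf O_l=\mathsf O^{(l)}(0),\qquad \mathcal K_kP=(\mathsf O_0P,\dots,\mathsf O_{k-1}P).
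$$

**Proposition 1.** *For each $k\ge0$, w.h.p. the remainder $R_k(\tau)=\mathsf O(\tau)-\sum_{l<k}\tau^l\mathsf O_l/l!$ satisfies $|R_k(\tau)|\le C\sqrt n\,\tau^k$ for all $\tau\in[0,1]$.*

**Proposition 2.** *For $1\le k\le m$ and $s<\min(k,\alpha)$, there is $c>0$ such that w.h.p. $\mathcal K_k$ has at least $sn$ singular values larger than $c$.*

The proofs are in Appendices A–C. Proposition 2 is the central step. The matrix $\mathcal K_k$ has size $kn\times md$, so it has essentially the largest rank its size permits, with singular values that do not degenerate.

*Proof of Theorem 1.* We have $U(t,\tau)^\top=V(\tau)V(t)^{-1}$, and $V(\tau)^\top\nabla L(W(\tau))$ is constant in $\tau$. Therefore $\mathcal C(t)=V(t)^{-\top}\mathcal G(t)V(t)^{-1}$, where
$$
\mathcal G(t)=\int_0^tV^\top\Sigma V\,d\tau=\int_0^t\mathsf O^\top\mathsf O\,d\tau-t\,\nabla L(W_0)\nabla L(W_0)^\top .
$$
The norms $\|V(t)^{\pm1}\|$ are bounded on $[0,T]$, so it suffices to bound the eigenvalues of $\mathcal G(t)$. Put $j=\lfloor s\rfloor$.

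*Upper bound.* Let $t\le1$. The subspace $\ker\mathcal K_j$ has codimension at most $jn$, and is the whole space if $j=0$. On it, $\mathcal G(t)$ is dominated by $\int_0^tR_j^\top R_j$, whose trace is at most $Cnt^{2j+1}$. The min-max principle bounds the eigenvalue of index $\lceil sn\rceil$ by $Ct^{2j+1}/(s-j)$. For $t\in[1,T]$, use $\operatorname{Tr}\mathcal G(t)\le Cn$.

*Lower bound.* Choose $\delta>0$ with $s+2\delta<\min(j+1,\alpha)$. Equivalence of norms on polynomials of degree at most $j$ gives, for $t\le1$,
$$
\int_0^t\Big|\sum_{l\le j}\frac{\tau^l}{l!}\mathsf O_lP\Big|^2d\tau\ \ge\ c\sum_{l\le j}t^{2l+1}|\mathsf O_lP|^2\ \ge\ c\,t^{2j+1}|\mathcal K_{j+1}P|^2 .
$$
By Proposition 2, this is at least $ct^{2j+1}|P|^2$ on a subspace of dimension at least $(s+2\delta)n$. By Proposition 1, $\int_0^t|R_{j+1}P|^2\le C\delta^{-1}t^{2j+3}|P|^2$ on a subspace of codimension at most $\delta n$.

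Intersect these two subspaces with $\nabla L(W_0)^\perp$. For large $n$ the intersection has dimension at least $sn$. On it, $\mathcal G(t)\succeq ct^{2j+1}$ for all $t\le t_0$, where $t_0>0$ is a constant. For $t\ge t_0$, use $\mathcal G(t)\succeq\mathcal G(t_0)$. ∎

## 4 Application to interpolating networks

### 4.1 Setting

We say that GF *interpolates exponentially* if $\ell=\frac12(g(u)-y)^2$ with $g$ smooth, and there are constants $\kappa,C>0$ such that, w.h.p.,
$$
|W(t)-W(\infty)|\le Ce^{-\kappa t}\quad\text{for all }t\ge0,\qquad L(W(\infty))=0. \tag{3}
$$

This holds whenever $\psi>1$ and $\inf|\nabla g|>0$. Indeed, the least eigenvalue of $XX^\top/n$ tends to $(\sqrt\psi-1)^2$. Hence w.h.p., for every $W$,
$$
|\nabla L(W)|^2\ge2\kappa L(W),\qquad\text{for any }\kappa\le\tfrac12(\sqrt\psi-1)^2\inf|\nabla g|^2. \tag{4}
$$
It follows that $L(W(t))\le Ce^{-2\kappa t}$ and $|\dot W(t)|\le Ce^{-\kappa t}$.

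A concrete class consists of residual networks with a normalized branch:
$$
g(u)=a\cdot u+\varepsilon\,h\!\left(\frac{u}{\sqrt{1+|u|^2}}\right),\qquad |a|=1,\quad\varepsilon>0. \tag{5}
$$
Here $h$ is any analytic function on $\mathbb R^m$ with $\det\nabla^2h(0)\ne0$, for instance a deep network. For this class we take the limiting label law to have no atoms.

The derivatives of order $k\ge1$ of the branch are $O((1+|u|)^{-k})$. This gives (H1) and, for $\varepsilon\le1$,
$$
|\nabla g|\ge1-C\varepsilon,\qquad\nabla^2\ell\succeq-C\varepsilon I. \tag{6}
$$
Moreover, $\det\nabla^2\ell(0,y)$ is a polynomial of degree exactly $m$ in $y$, so (H2) follows by analyticity.

### 4.2 Freezing of the fluctuations

**Theorem 2.** *Suppose that GF interpolates exponentially. For every $s\in(0,\rho-1)$ there is $c>0$ such that, w.h.p.,*
$$
\inf_{t\ge1}\lambda_{\lceil sn\rceil}(t)\ge c .
$$
*The count is sharp. If the gradients of the $n$ training outputs at $W(\infty)$ are linearly independent, then $\lambda_k(t)\to0$ as $t\to\infty$ for every $k>m\min(n,d)-n$.*

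The proof is in Appendix D. The independence condition is automatic when $\psi>1$ and $\inf|\nabla g|>0$.

The theorem explains the factor $\max(1-\alpha,0)$ of [1]. A linear model has a single band, and interpolation removes that many directions. Once $\rho>1$, the quantity $\frac\gamma2\operatorname{Tr}\mathcal C(t)$ computed in [1] stays above $c\gamma'$ for all $t\ge1$.

### 4.3 Discrete SGD and its test risk

Take $\gamma=\gamma'/d$. Expectations, variances and covariances of the iterates are over the indices $i_\nu$, conditionally on the data and initialization.

Suppose that SGD converges to $W_\infty$, and let $\bar f(x)=\mathbb E\,g(W_\infty x)$. For a fresh sample $(x,y)$, the expected test risk splits as
$$
\tfrac12\,\mathbb E\,\mathbb E_{x,y}(g(W_\infty x)-y)^2=\tfrac12\,\mathbb E_{x,y}(\bar f(x)-y)^2+\tfrac12\mathcal V,\qquad \mathcal V=\mathbb E_x\operatorname{Var}g(W_\infty x).
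$$
For a linear model with $\psi>1$, the limit is the projection of $W_0$ onto the interpolants, and $\mathcal V=0$.

**Theorem 3.** *In each case below there is $c>0$ with the following property. For every $\delta>0$, every sufficiently small fixed $\gamma'>0$ and all large $n$, the conclusion holds with probability at least $1-\delta$.*

*(a) Let $\ell$ be any loss satisfying (H1)–(H2), and fix $t>0$ and $s\in(0,\rho)$. Then $\operatorname{Cov}(W_{\lfloor t/\gamma\rfloor})$ has at least $sn$ eigenvalues larger than $c\gamma$.*

*(b) Let $g$ be the network (5) with the square loss, $m\ge2$, $\psi>1$ and $0<\varepsilon\le\varepsilon_0(h,f_*,\psi)$. Fix $s\in(0,m-1)$. Then SGD converges almost surely to an interpolant $W_\infty$. The matrix $\operatorname{Cov}(W_\infty)$ has at least $sn$ eigenvalues larger than $c\gamma$, and*
$$
\mathcal V\ge c\,\gamma' .
$$

The proof is in Appendix E. The size tends to infinity at fixed $\gamma'$, and $c$ does not depend on $\gamma'$.

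Part (a) implies that the iterate has mean squared distance at least $c\gamma'$ from every affine subspace of dimension $sn$, even one chosen from the data. In part (b), averaging the predictions of independent runs lowers the test risk by an amount that does not vanish with the size.

## 5 Conclusion

The number of directions in which SGD fluctuates is set by the architecture and the span of the inputs. The rank of the noise sets the width of the bands. Interpolation removes at most $n$ directions, so the disappearance of the fluctuations found in [1] reflects the fact that a linear model has only one band.

Our constants are not explicit and may deteriorate with $m$. Growing widths, trained upper layers and non-smooth activations are not covered. We also do not determine the sign of the total difference between the test risks of SGD and GF, because in a nonlinear model the noise shifts the mean predictor $\bar f$ as well.

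---

# Appendices

## A Time derivatives at initialization

Put $G=X/\sqrt d$. In this appendix and in Appendix C, we change the unit of time by the factor $d/n\to\psi$ and normalize $\mathsf X$ by $d^{-1/2}$. This affects only the constants in Propositions 1 and 2. GF becomes $\dot u=-GG^\top b$, where $u$ and $b$ are $n\times m$ matrices.

Superscripts $(l)$ denote derivatives at time zero. By (H1), $b_i^{(l)}$ and $A_i^{(l)}$ are polynomially bounded functions of $(y_i,u_i^{(0)},\dots,u_i^{(l)})$. For $l\ge1$,
$$
b_i^{(l)}=A_i^{(0)}u_i^{(l)}+\text{a function of }(y_i,u_i^{(0)},\dots,u_i^{(l-1)}). \tag{A.1}
$$

### A.1 Limiting law

**Lemma A.** *For each $N$ there is a random vector $(\mathsf y,\mathsf u_0,\dots,\mathsf u_N)$, with all moments finite, such that the average over $i$ of any polynomially bounded measurable function of $(y_i,u_i^{(0)},\dots,u_i^{(N)})$ converges in probability to the corresponding expectation. The associated vector $(\mathsf b_0,\dots,\mathsf b_N)$ has a density on $\mathbb R^{m(N+1)}$.*

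*Proof.* Start from $z_*=\sqrt d\,W_*^\top$, $z_0=\sqrt d\,W_0^\top$ and $\epsilon$, whose entries are standard Gaussian. The derivatives are computed by coordinatewise maps and the products
$$
u_*=Gz_*,\qquad u^{(l)}=Gz_l,\qquad z_{l+1}=-G^\top b^{(l)} .
$$
Yang's master theorem [17, Theorem 2.10, and Appendix F for unequal dimensions] applies to any finite program of such products and polynomially bounded coordinatewise maps. It gives the stated convergence and describes the limit as follows.

- We have $\mathsf z_{l+1}=\hat{\mathsf z}_{l+1}+{}$a deterministic linear function of $(\mathsf z_*,\mathsf z_0,\dots,\mathsf z_l)$. The vector $(\hat{\mathsf z}_1,\dots,\hat{\mathsf z}_{l+1})$ is centered Gaussian and independent of $(\mathsf z_*,\mathsf z_0)$. Its covariance is a positive multiple of the second-moment matrix of $(\mathsf b_0,\dots,\mathsf b_l)$.
- We have $\mathsf u_l=\hat{\mathsf u}_l+{}$a deterministic linear function of $(\mathsf b_0,\dots,\mathsf b_{l-1})$. The vector $(\mathsf u_*,\hat{\mathsf u}_0,\dots,\hat{\mathsf u}_l)$ is centered Gaussian and independent of $\epsilon$. Its covariance is the second-moment matrix of $(\mathsf z_*,\mathsf z_0,\dots,\mathsf z_l)$.

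We prove the existence of a density by induction. The variable $\mathsf u_0$ is standard Gaussian and independent of $\mathsf y$. By (H2), the map $u\mapsto\nabla\ell(u,\mathsf y)$ has nonzero Jacobian almost everywhere, so $\mathsf b_0$ has a density.

Suppose that $(\mathsf b_0,\dots,\mathsf b_l)$ has a density. Its second-moment matrix is then positive definite. By the triangular form of the first rule, so is that of $(\mathsf z_*,\mathsf z_0,\dots,\mathsf z_{l+1})$. Hence $\hat{\mathsf u}_{l+1}$ is a nondegenerate Gaussian conditionally on $(\epsilon,\mathsf u_*,\hat{\mathsf u}_0,\dots,\hat{\mathsf u}_l)$.

These conditioning variables determine $\mathsf y$, $\mathsf u_0,\dots,\mathsf u_l$ and $\mathsf b_0,\dots,\mathsf b_l$. By (A.1) and (H2), $\mathsf b_{l+1}$ is conditionally an invertible affine image of $\hat{\mathsf u}_{l+1}$. It therefore has a conditional density. ∎

### A.2 Proof of Proposition 1

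Let $\|v\|_q=(n^{-1}\sum_i|v_i|^q)^{1/q}$ for arrays indexed by samples. For operators, let $\|M\|_q=(n^{-1}\operatorname{Tr}(M^\top M)^{q/2})^{1/q}$. By Lemma A and Hölder's inequality, each derivative of $u,\mathsf A,\mathsf B,V$ at zero is bounded w.h.p. in each norm $\|\cdot\|_q$ with $q<\infty$. It suffices to treat $k\ge1$, with $\tau$ in a bounded interval.

Let $\tilde u$ be the Taylor polynomial of $u$ of degree $N=4k$. By (H1), $\nabla\ell(\tilde u_i(\tau),y_i)$ differs from its Taylor polynomial of degree $N-1$ by at most
$$
C\tau^N\Big(1+\sum_{l=1}^N|u_i^{(l)}|\Big)^N .
$$
Thus $\tilde u$ solves the GF equation up to $O(\tau^N)$ in $\|\cdot\|_2$. The vector field is Lipschitz in this norm, so Grönwall's inequality gives $\|u-\tilde u\|_2\le C\tau^{N+1}$.

Let $\tilde{\mathsf A},\tilde{\mathsf B},\tilde V$ be the Taylor polynomials of $\mathsf A,\mathsf B,V$ of degree $k-1$. Replacing $u$ by $\tilde u$ changes $\mathsf B$ by $O(\tau^{N+1})$ in $\|\cdot\|_2$. Since $\nabla^2\ell$ is bounded and Lipschitz, it changes $\mathsf A$ by $O(\tau^{(N+1)/4})$ in $\|\cdot\|_8$. Expanding coordinatewise along $\tilde u$ as above, we obtain
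$$
\|\mathsf B-\tilde{\mathsf B}\|_2+\|\mathsf A-\tilde{\mathsf A}\|_8\le C\tau^k .
$$
Consequently $\|\partial_\tau\tilde V-H\tilde V\|_4\le C\tau^{k-1}$. Since $\|H\|\le C$, Duhamel's formula gives $\|V-\tilde V\|_4\le C\tau^k$. Finally,
$$
\mathsf O-\tilde{\mathsf B}\mathsf X\tilde V=(\mathsf B-\tilde{\mathsf B})\mathsf XV+\tilde{\mathsf B}\mathsf X(V-\tilde V)
$$
is $O(\tau^k)$ in $\|\cdot\|_2$. The same bound holds for the terms of degree at least $k$ in the polynomial $\tilde{\mathsf B}\mathsf X\tilde V$. ∎

## B A free variable maximizes rank

Let $(\mathcal M,\varphi)$ be a von Neumann algebra with a faithful normal tracial state. A matrix over $\mathcal M$ acts on columns with entries in $L^2(\mathcal M)$. Its kernel and closed range are right $\mathcal M$-modules. We write $\dim$ for their von Neumann dimension, normalized by $\dim L^2(\mathcal M)=1$. The rank is the dimension of the closed range, and the rank–nullity formula holds.

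**Lemma B.** *Let $\mathcal M$ be generated by a von Neumann subalgebra $\mathcal D$ and a standard semicircular element $\sigma$ free from $\mathcal D$. Let $\mathcal M'$ be any tracial von Neumann algebra containing $\mathcal D$ with the same trace. Let $w\in\mathcal M'$ be arbitrary, not necessarily self-adjoint. For every rectangular matrix $Q$ of noncommutative polynomials in one variable with coefficients in $\mathcal D$,*
$$
\operatorname{rank}Q(\sigma)\ge\operatorname{rank}Q(w).
$$

*Proof.* We adapt the commutator argument of [15].

*Linearization.* The kernels of $Q_0+Q_1Q_2$ and of $\begin{pmatrix}Q_0&Q_1\\-Q_2&1\end{pmatrix}$ are isomorphic. Applying this repeatedly (Higman's trick), we reduce to comparing the kernel dimensions of
$$
Z(x)=Z_0+Z_1x
$$
at $x=\sigma$ and $x=w$. Here $Z_0$ has entries in $\mathcal D$ and $Z_1$ has scalar entries.

*A commutator.* Use the Fock realization [18]
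$$
\mathcal H=L^2(\mathcal M)=\bigoplus_{j\ge1}L^2(\mathcal D)^{\otimes j}.
$$
The algebra $\mathcal D$ acts on the first factor, and $\sigma$ is the sum of $\xi\mapsto1\otimes\xi$ and its adjoint. Define a contraction $J$ that vanishes on the summand $j=1$ and otherwise satisfies
$$
J(\xi_1\otimes\dots\otimes\xi_j)=\varphi(\xi_j)\,\xi_1\otimes\dots\otimes\xi_{j-1}.
$$
A check on elementary tensors shows that $J$ commutes with $\mathcal D$ and that
$$
(J\sigma-\sigma J)\xi=\varphi(\xi)\,1,\qquad\text{where }\varphi(\xi)=\langle1,\xi\rangle. \tag{B.1}
$$
We let $J$ and $\varphi$ act entrywise on columns.

*The kernel at $\sigma$.* Let $\mathcal N=\ker Z(\sigma)$. Define the finite-dimensional spaces $E=\varphi(\mathcal N)$ and $F=Z_1E$. If $v\perp E$ and $\xi\in\mathcal N$, then $\varphi(v^*\xi x)=0$ for every $x\in\mathcal M$, so $v^*\xi=0$. Hence $\mathcal N\subset E\otimes\mathcal H$. Put
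$$
\mathcal R=\{\xi\in E\otimes\mathcal H:\ Z_0\xi\in F\otimes\mathcal H\}.
$$
This closed right module contains $\mathcal N$ and is invariant under $J$. Moreover, $Z(\sigma)$ maps it into $F\otimes\mathcal H$.

For $\xi\in\mathcal N$, identity (B.1) gives $Z(\sigma)J\xi=-Z_1\varphi(\xi)\otimes1$. So the right module $Z(\sigma)\mathcal R$ contains $F\otimes1$, and is therefore dense in $F\otimes\mathcal H$. By rank–nullity,
$$
\dim\mathcal N=\dim\mathcal R-\dim_{\mathbb C}F .
$$

*The kernel at $w$.* Define $\mathcal R'$ like $\mathcal R$, with $L^2(\mathcal M')$ in place of $\mathcal H$. Both are kernels of the same matrix over $\mathcal D$, so they have the same dimension. Since $Z(w)$ maps $\mathcal R'$ into $F\otimes L^2(\mathcal M')$,
$$
\dim\ker Z(w)\ge\dim\mathcal R'-\dim_{\mathbb C}F=\dim\ker Z(\sigma).\qquad∎
$$

## C The rank condition: proof of Proposition 2

### C.1 Polynomial structure

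Differentiate $\mathsf O=\mathsf B\mathsf XV$ using $\dot V=\mathsf X^\top\mathsf A\mathsf XV$. This exhibits $\mathcal K_k$ as a $k\times m$ block matrix of fixed noncommutative polynomials. The variables are $G$, $G^\top$ and the diagonal matrices formed by the components of $b_i^{(l)}$ and $A_i^{(l)}$, $l<k$.

If every term containing $G^\top$ is deleted, the remaining map is
$$
P\longmapsto(\Gamma_iPG_i)_{i\le n}. \tag{C.1}
$$
Here $G_i$ is the $i$-th row of $G$, written as a column, and $\Gamma_i$ is the $k\times m$ matrix with rows $b_i^{(0)},\dots,b_i^{(k-1)}$.

### C.2 Truncation and free limit

Fix a small $\eta>0$. Let $(\Omega,\mu)$ be the probability space of $(\mathsf y,\mathsf u_0,\dots,\mathsf u_{k-1})$, and choose a ball of $\mu$-measure greater than $1-\eta$. Set the diagonal entries to zero at every index $i$ whose vector $(y_i,u_i^{(0)},\dots,u_i^{(k-1)})$ lies outside this ball. By Lemma A, this changes $\mathcal K_k$ by rank at most $C\eta n$ w.h.p., with $C$ independent of $\eta$. The new diagonal matrices are bounded, and their joint moments converge.

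Let $\mathcal F$ be generated by $W_0,W_*,\epsilon$ and the finitely many products used to compute these derivatives. Let $\Pi_1$ and $\Pi_2$ project orthogonally to the vectors that were multiplied by $G^\top$ and by $G$, respectively. Let $G'$ be an independent copy of $G$. Gaussian conditioning [19, 20] shows that, given $\mathcal F$, the matrix $\Pi_1G\Pi_2$ has the law of $\Pi_1G'\Pi_2$. Therefore
$$
\tilde G=\Pi_1G\Pi_2+G'-\Pi_1G'\Pi_2
$$
has the law of $G$ and is independent of $\mathcal F$. Replacing $G$ by $\tilde G$ in the polynomial changes it by bounded rank.

Embed a multiple of $\tilde G$ as the upper right block of a normalized GOE matrix $S$ of size $n+d$, independent of $\mathcal F$. Let $\pi$ project on the first $n$ coordinates. Up to a convergent positive scalar, $\tilde G$ and $\tilde G^\top$ become $\pi S(1-\pi)$ and $(1-\pi)S\pi$.

A GOE matrix is asymptotically free from deterministic symmetric matrices that have bounded norms and convergent joint moments [21, Theorem 5.4.5]. Apply this conditionally on $\mathcal F$. The modified $\mathcal K_k$, padded with zeros, converges in $*$-moments, in probability, to a matrix $Q(\sigma)$ as in Lemma B, with
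$$
\mathcal D=L^\infty(\Omega,\mu)\oplus\mathbb C,\qquad\varphi(f,z)=\frac{\int f\,d\mu+\psi z}{1+\psi},\qquad\pi=(1,0).
$$
The limit is bounded, so the distribution of the singular values converges weakly.

### C.3 A finite model with large rank

Let $\omega_1,\dots,\omega_m$ be independent with law $\mu$. Independently, let $D\in\{\lfloor\alpha\rfloor,\lfloor\alpha\rfloor+1\}$ have mean $\alpha$. Let $\mathcal M'$ be the algebra of bounded random square matrices of size $m+D$, with trace $\mathbb E\operatorname{Tr}/(m+\alpha)$. Since $\alpha=m\psi$, the map
$$
(f,z)\mapsto\operatorname{diag}\big(f(\omega_1),\dots,f(\omega_m),zI_D\big)
$$
embeds $\mathcal D$ in $\mathcal M'$ and preserves the trace.

Let $w$ vanish except for its upper right $m\times D$ block, whose rows are $v_i=(1,i,\dots,i^{D-1})$. Then $(1-\pi)w\pi=0$, so every term containing $G^\top$ disappears from $Q(w)$. If no $\omega_i$ is truncated, (C.1) shows that $Q(w)$ is a nonzero multiple of
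$$
\mathbb R^{m\times D}\ni P\longmapsto\big(\Gamma(\omega_i)Pv_i\big)_{i\le m}. \tag{C.2}
$$

Consider first the special matrices $\Gamma_i$ that select the coordinates $i,i+1,\dots,i+k-1$ modulo $m$. Each row of $P$, read as a polynomial of degree less than $D$, is then evaluated at $k$ distinct points. For this choice the rank of (C.2) is $m\min(k,D)$.

Some minor of that order is thus a nonzero polynomial in the entries of the $\Gamma_i$. By Lemma A, the independent matrices $\Gamma(\omega_i)$ have densities, so this minor is almost surely nonzero.

Since $k$ is an integer, $\mathbb E\min(k,D)=\min(k,\alpha)$. Lemma B now gives
$$
\operatorname{rank}Q(\sigma)\ge\operatorname{rank}Q(w)\ge(1-m\eta)\,\frac{\min(k,\alpha)}{1+\psi}.
$$
The left side is the mass on $(0,\infty)$ of the limiting counting measure of the singular values, normalized by $n+d$. All but $\eta$ of this mass lies in $(c,\infty)$ for some $c>0$.

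Use weak convergence, and undo the two changes of small rank. It follows that w.h.p. $\mathcal K_k$ has at least $(\min(k,\alpha)-C\eta)n$ singular values larger than $c$. Since $\eta$ is arbitrary, Proposition 2 follows. ∎

## D Long times: proof of Theorem 2

Let $H_\infty=\nabla^2L(W(\infty))$. All residuals vanish at $W(\infty)$, so $H_\infty$ is positive semidefinite and has rank at most $n$. By (H1) and (3),
$$
|H(t)-H_\infty|\le C\sqrt n\,e^{-\kappa t}.
$$
For an integer $k\ge0$ and $k'\in[k,k+1]$, Duhamel's formula and $\|H\|\le C$ give
$$
U(k',k)=e^{-(k'-k)H_\infty}+E_k,\qquad|E_k|\le C\sqrt n\,e^{-\kappa k}.
$$
Cut the singular values of $E_k$ at $e^{-\kappa k/2}$. This writes $E_k$ as a matrix of norm at most $e^{-\kappa k/2}$ plus a matrix of rank at most $Cne^{-\kappa k}$.

Choose $\delta>0$ with $s+1+\delta<\rho$. Multiply the factors above, starting from a large constant integer $T$. For every $t\ge T$ we obtain
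$$
U(t,T)=e^{-(t-T)H_\infty}+E'+E'',
$$
where
$$
\|E'\|\le\prod_{k\ge T}(1+e^{-\kappa k/2})-1\le\tfrac12,\qquad\operatorname{rank}E''\le Cn\sum_{k\ge T}e^{-\kappa k}\le\delta n .
$$

By Theorem 1, $\mathcal C(T)$ dominates $c$ times the projection on a subspace of dimension at least $(s+1+\delta)n$. Intersect this subspace with $\ker H_\infty$ and $\ker E''$, and let $\Pi$ project on the intersection. Then $\Pi$ has rank at least $sn$, and $|U(t,T)v|\ge|v|/2$ on its range. By (1),
$$
\mathcal C(t)\succeq U(t,T)\,\mathcal C(T)\,U(t,T)^\top\succeq c\,U(t,T)\,\Pi\,U(t,T)^\top .
$$
The last matrix has at least $sn$ eigenvalues of size at least $c/4$. Theorem 1 covers $t\in[1,T]$.

For sharpness, fix the size. Since $\int_0^\infty\|H-H_\infty\|\,dt<\infty$, the propagators $U(t,\tau)$ with $t\ge\tau$ are uniformly bounded. Duhamel's formula and dominated convergence then give $H_\infty U(t,\tau)\to0$ as $t\to\infty$. The matrix $\Sigma(\tau)$ decays exponentially, so $H_\infty\mathcal C(t)\to0$. Under the independence condition, the range of $H_\infty$ is an $n$-dimensional subspace of the accessible space. The claim follows from the min-max principle. ∎

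## E Discrete SGD: proof of Theorem 3

### E.1 Linearization with an error independent of the size

Fix $\omega>0$ such that $\nabla^2\ell\succeq-(\omega/\Lambda)I$. On the event (2), $\nabla^2L\succeq-\omega I$ everywhere. For large $n$, the map $W\mapsto W-\gamma\nabla L(W)$ is therefore $(1+\gamma\omega)$-Lipschitz.

Let $\bar W_\nu=W(\nu\gamma)$. Let $\xi_\nu(W)$ be the gradient sampled at step $\nu$, evaluated at $W$, minus $\nabla L(W)$. Define
$$
Y_0=0,\qquad Y_{\nu+1}=(I-\gamma H(\nu\gamma))Y_\nu-\gamma\,\xi_\nu(\bar W_\nu),\qquad\Delta_\nu=W_\nu-\bar W_\nu-Y_\nu .
$$

**Lemma E.** *Fix $\delta>0$. For sufficiently small $\gamma'$ and large $n$, with probability at least $1-\delta$, for all $\nu$,*
$$
\mathbb E|\Delta_\nu|^2+\mathbb E|Y_\nu|^4\le C\gamma'^2e^{10\omega\nu\gamma}. \tag{E.1}
$$
*The constant $C$ may depend on $\omega$ and $\delta$, but not on $\gamma'$ or $\nu$. Moreover, for fixed $t$ and $\gamma'$, the matrix $\gamma^{-1}\operatorname{Cov}(Y_{\lfloor t/\gamma\rfloor})-\mathcal C(t)$ has trace norm $o(n)$ on the event (2).*

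*Proof. Moments along GF.* Let $W^{-i}$ be GF with the $i$-th term removed from $L$. It is independent of $x_i$. If (2) holds with the $i$-th row of $X$ removed, then $|W^{-i}(\tau)-W_0|^2\le C\tau$ by dissipation of the loss. On (2), the bound $\nabla^2L\succeq-\omega I$ gives
$$
|W(t)-W^{-i}(t)|\le\frac{C|x_i|}{n}\int_0^te^{\omega(t-\tau)}\big(1+|W^{-i}(\tau)x_i|\big)\,d\tau .
$$
The vector $W^{-i}(\tau)x_i$ is conditionally Gaussian, and $|x_i|^2\le\Lambda n$ on (2). So the fourth moment of $u_i(t)$ over the data, restricted to (2), is at most $Ce^{4\omega t}$. The same holds for $b_i(t)$.

Apply Markov's inequality to $\gamma\sum_\mu e^{-5\omega\mu\gamma}\|b(\mu\gamma)\|_4^4$. With probability at least $1-\delta$, for all $t$,
$$
\gamma\sum_{\mu\le t/\gamma}\|b(\mu\gamma)\|_4^4\le Ce^{5\omega t}. \tag{E.2}
$$

*Moments of $Y$.* Put $t=\nu\gamma$. We have $Y_\nu=-\gamma\sum_{\mu<\nu}\Phi_\mu\xi_\mu(\bar W_\mu)$, where $\Phi_\mu$ is a product of matrices $I-\gamma H$ and $\|\Phi_\mu\|\le e^{\omega t}$. The summands are independent and centered. For such vectors,
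$$
\mathbb E\Big|\sum_\mu\zeta_\mu\Big|^4\le3\Big(\sum_\mu\mathbb E|\zeta_\mu|^2\Big)^2+\sum_\mu\mathbb E|\zeta_\mu|^4 . \tag{E.3}
$$
Using $\operatorname{Tr}\Sigma\le Cn$, $\gamma n\le C\gamma'$ and (E.2), we get $\mathbb E|Y_\nu|^2\le C\gamma'e^{3\omega t}$ and $\mathbb E|Y_\nu|^4\le C\gamma'^2e^{10\omega t}$.

Let $M^\mu_{ik}$ be the $m\times m$ blocks of $\mathsf X\Phi_\mu\mathsf X^\top$. The sum of $|M^\mu_{ik}|^2$ over either sample index is at most $Ce^{2\omega t}$. The $\mu$-th summand of $Y_\nu x_i$ is the centered version of $-\gamma nM^\mu_{ik}b_k(\mu\gamma)$, with $k$ uniform. Inequality (E.3) and Cauchy–Schwarz give
$$
\mathbb E|Y_\nu x_i|^4\le C\gamma'^2(1+t)e^{2\omega t}\,\gamma\sum_{\mu<\nu}\sum_k|M^\mu_{ik}|^2|b_k(\mu\gamma)|^4 .
$$
Averaging over $i$ and using (E.2), we obtain $n^{-1}\sum_i\mathbb E|Y_\nu x_i|^4\le C\gamma'^2e^{10\omega t}$. The third derivatives of $\ell$ are bounded, so
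$$
r_\nu=\nabla L(\bar W_\nu+Y_\nu)-\nabla L(\bar W_\nu)-H(t)Y_\nu
$$
satisfies $\mathbb E|r_\nu|^2\le C\gamma'^2e^{10\omega t}$.

*The error.* Subtracting the recursions gives
$$
\Delta_{\nu+1}=\Delta_\nu-\gamma\big[\nabla L(W_\nu)-\nabla L(\bar W_\nu+Y_\nu)\big]-\gamma r_\nu-\gamma\big[\xi_\nu(W_\nu)-\xi_\nu(\bar W_\nu)\big]+O(\gamma^2),
$$
where the last term is the deterministic Euler error of GF. The noise term is conditionally centered, with conditional second moment at most $C\gamma\gamma'|\Delta_\nu+Y_\nu|^2$. For $\gamma'$ small compared with $\omega$, Young's inequality yields
$$
\mathbb E|\Delta_{\nu+1}|^2\le(1+5\gamma\omega)\,\mathbb E|\Delta_\nu|^2+C\gamma\gamma'^2e^{10\omega t}.
$$
Iterating proves (E.1).

*The covariance.* We have $\gamma^{-1}\operatorname{Cov}(Y_\nu)=\gamma\sum_{\mu<\nu}\Phi_\mu\Sigma(\mu\gamma)\Phi_\mu^\top$. Along GF, $H$ is $C\sqrt n$-Lipschitz in operator norm. In trace norm, $\Sigma$ is bounded by $Cn$ and is $Cn$-Lipschitz. For fixed $t$ it follows that $\|\Phi_\mu-U(t,\mu\gamma)\|=O(\gamma\sqrt n)$. The sum therefore differs from (1) by $O(\gamma n^{3/2})=o(n)$ in trace norm. ∎

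### E.2 Finite times

Let $\nu=\lfloor t/\gamma\rfloor$. We have
$$
\operatorname{Cov}(W_\nu)\succeq\tfrac12\operatorname{Cov}(Y_\nu)-\operatorname{Cov}(\Delta_\nu).
$$
By Lemma E, $\gamma^{-1}\operatorname{Cov}(W_\nu)\succeq\frac12\mathcal C(t)-E$, where $E\succeq0$ and $\operatorname{Tr}E\le C\gamma'n+o(n)$.

Choose a non-integer $s'\in(s,\rho)$. By Theorem 1, $\mathcal C(t)$ has at least $s'n$ eigenvalues of size at least $c$. The matrix $E$ has at most $4\operatorname{Tr}E/c$ eigenvalues above $c/4$, which is less than $(s'-s)n$ for small $\gamma'$. The min-max principle proves (a).

### E.3 Convergence and test risk

Set $\kappa=(\sqrt\psi-1)^2/8$ and $\omega=\kappa/40$. By (6), we can choose $\varepsilon_0$ so that $|\nabla g|\ge1/2$ and $\nabla^2\ell\succeq-(\omega/\Lambda)I$. Then (4) holds with this $\kappa$, and Theorem 2 applies with $\rho=m$.

*Convergence.* The sampled gradient has second moment at most $CnL$, and $\|\nabla^2L\|\le C$. Thus, for small $\gamma'$,
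$$
\mathbb E L(W_{\nu+1})\le(1-2\gamma\kappa+C\gamma\gamma')\,\mathbb E L(W_\nu)\le(1-\gamma\kappa)\,\mathbb E L(W_\nu).
$$
The drift increments of SGD are therefore summable in $L^2$ norm, and its martingale part is bounded in $L^2$. Hence $W_\nu$ converges almost surely to an interpolant $W_\infty$, and
$$
\mathbb E|W_\infty-W_\nu|^2\le Ce^{-\kappa\nu\gamma}.
$$

*Covariance.* Take $T=(2/\kappa)\log(1/\gamma')$ and $\nu=\lfloor T/\gamma\rfloor$. Then $e^{-\kappa T}=\gamma'^2$ and $e^{10\omega T}=\gamma'^{-1/2}$. Write $\bar W=\bar W_\nu$ and $Y=Y_\nu$. By (E.1),
$$
W_\infty=\bar W+Y+\Delta,\qquad\mathbb E|\Delta|^2+\mathbb E|Y|^4\le C\gamma'^{3/2}. \tag{E.4}
$$
Repeat the argument of E.2, using Theorem 2, whose constant does not depend on $T$. The error now has trace at most $C\sqrt{\gamma'}\,n+o(n)$. Both $\operatorname{Cov}(Y)$ and $\operatorname{Cov}(W_\infty)$ therefore have at least $sn$ eigenvalues larger than $c\gamma$.

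*Test risk.* The first two derivatives of $g$ are bounded. By (E.4),
$$
g(W_\infty x)=g(\bar Wx)+\nabla g(\bar Wx)\cdot Yx+R,\qquad\mathbb E\,\mathbb E_xR^2\le C\gamma'^{3/2}. \tag{E.5}
$$

We claim that $cI\preceq\bar W\bar W^\top\preceq CI$ w.h.p. The upper bound follows from (3). For the lower bound, GF does not change the component of $W_0$ orthogonal to the inputs, and the Gram matrix of this component tends to $(1-1/\psi)I$.

No nonzero $v$ satisfies $v\cdot\nabla g\equiv0$, since this would give $\nabla^2\ell\,v\equiv0$ and contradict (H2). Compactness of the set of possible matrices $\bar W\bar W^\top$ then gives
$$
\mathbb E_x\big[\nabla g(\bar Wx)\nabla g(\bar Wx)^\top\big]\succeq cI .
$$
Let $\Pi$ project $\mathbb R^d$ orthogonally to the rows of $\bar W$. The vector $\Pi x$ is centered and independent of $(1-\Pi)x$, so
$$
\mathbb E\,\mathbb E_x\big(\nabla g(\bar Wx)\cdot Yx\big)^2\ge c\,\mathbb E|Y\Pi|^2\ge c\gamma(sn-m^2)\ge c\gamma' .
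$$
The middle inequality holds because $\mathbb E|Y\Pi|^2$ is the trace of $\operatorname{Cov}(Y)$ on a subspace of codimension $m^2$.

Since $Y$ is centered, (E.5) gives $\sqrt{\mathcal V}\ge\sqrt{c\gamma'}-C\gamma'^{3/4}$. For small $\gamma'$ this proves (b). ∎

## References

1. R. Veiga, A. Remizova, N. Macris. Stochastic gradient flow dynamics of test risk and its exact solution for weak features. arXiv:2402.07626, 2024.
2. C. Paquette, E. Paquette, B. Adlam, J. Pennington. Homogenization of SGD in high-dimensions: exact dynamics and generalization properties. arXiv:2205.07069, 2022.
3. C. Gerbelot, E. Troiani, F. Mignacco, F. Krzakala, L. Zdeborová. Rigorous dynamical mean-field theory for stochastic gradient descent methods. *SIAM J. Math. Data Sci.*, 2024.
4. Z. Fan, L. Wang. High-dimensional learning dynamics of multi-pass stochastic gradient descent in multi-index models. arXiv:2601.21093, 2026.
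5. S. Nishiyama, M. Imaizumi. High-dimensional limit of stochastic gradient flow via dynamical mean-field theory. arXiv:2602.06320, 2026.
6. F. Mignacco, P. Urbani. The effective noise of stochastic gradient descent. *J. Stat. Mech.*, 2022.
7. S. Pesme, L. Pillaud-Vivien, N. Flammarion. Implicit bias of SGD for diagonal linear networks: a provable benefit of stochasticity. *NeurIPS*, 2021.
8. A. Kolmogorov. Zufällige Bewegungen. *Ann. of Math.* 35, 1934.
9. L. Hörmander. Hypoelliptic second order differential equations. *Acta Math.* 119, 1967.
10. L. Silverman, H. Meadows. Controllability and observability in time-variable linear systems. *SIAM J. Control* 5, 1967.
11. S. Wojtowytsch. Stochastic gradient descent with noise of machine learning type, Parts I and II. arXiv:2105.01650 and arXiv:2106.02588, 2021.
12. S. Marcotte, R. Gribonval, G. Peyré. Abide by the law and follow the flow: conservation laws for gradient flows. *NeurIPS*, 2023.
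13. J. Zhao, T. Luo, Y. Zhang. Architecture induces structural invariant manifolds of neural network training dynamics. arXiv:2510.09564, 2025.
14. Beyond homogeneity: a classification of conservation laws in neural networks. arXiv:2612.50600.
15. T. Mai, R. Speicher, S. Yin. The free field: realization via unbounded operators and Atiyah property. *J. Funct. Anal.*, 2023.
16. O. Arizmendi, G. Cébron, R. Speicher, S. Yin. Universality of free random variables: atoms for non-commutative rational functions. arXiv:2107.11507, 2021.
17. G. Yang. Tensor programs III: neural matrix laws. arXiv:2009.10685, 2020.
18. D. Shlyakhtenko. $A$-valued semicircular systems. *J. Funct. Anal.* 166, 1999.
19. E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Comm. Math. Phys.* 325, 2014.
20. M. Bayati, A. Montanari. The dynamics of message passing on dense graphs, with applications to compressed sensing. *IEEE Trans. Inf. Theory* 57, 2011.
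21. G. Anderson, A. Guionnet, O. Zeitouni. *An Introduction to Random Matrices*. Cambridge University Press, 2010.
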